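# Optimal Estimation for Misspecified Regression Models with Heteroskedastic Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear model is fitted to a nonlinear regression function, the natural target is the coefficient $\beta$ of the best linear approximation. Long (2017) found the best least squares weights for estimating $\beta$ when each response has a known error variance that is independent of the covariates. We solve the same problem over all estimators. Our estimator has asymptotic covariance no larger, in the matrix order, than that of every such weighting, and the gain can be an arbitrarily large factor. It requires no smoothness of the regression function and no knowledge of the error law. For heteroskedastic non-Gaussian errors it also improves on regression-adjusted inverse variance weighting, by using two exact symmetries of the residuals. We prove that these symmetries, together with two moment identities, exhaust the available information: the estimator is locally asymptotically minimax whenever the design has no atoms and the error characteristic function has no zeros.

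## 1 Introduction

Linear models are often fitted to relationships that nobody believes to be linear. The fitted coefficient then describes an approximation, which we would like to estimate as precisely as possible. In astronomy and other measurement sciences, each response also comes with an error bar. This paper determines how much those error bars can contribute.

We observe $n$ independent copies $O_i=(x_i,\sigma_i,y_i)$ from the model
$$y=f(x)+\sigma\epsilon,$$
where $x\in\mathbb R^p$, $\sigma>0$ and $\epsilon$ are independent, $E\epsilon=0$ and $E\epsilon^2=1$. The function $f$ and the laws $F_X,F_\sigma,F_\epsilon$ are unknown. Put
$$B=E[xx^T]^{-1},\qquad \beta=BE[xf(x)],\qquad g(x)=f(x)-x^T\beta,$$
$$A=BE[g^2(x)xx^T]B,\qquad \mu=Ex,\qquad \tau=1/E[\sigma^{-2}].$$

Long [9] showed that weighted least squares (WLS) with weights $w(\sigma)>0$ has asymptotic covariance
$$\nu(w)=\frac{E[w^2]}{E[w]^2}A+\frac{E[\sigma^2w^2]}{E[w]^2}B. \tag{1.1}$$
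For a positive linear functional $\Gamma$, such as the trace, he proved that $\Gamma(\nu(w))$ is minimized by $w_{min}=(\sigma^2+\Delta)^{-1}$, where $\Delta=\Gamma(A)/\Gamma(B)$. He also showed that estimated weights attain this minimum.

We show that the optimal covariance over all estimators is
$$V_*=A+v_1B\operatorname{Var}(x)B+v_0B\mu\mu^TB. \tag{1.2}$$
The constants $v_0,v_1\in[0,\tau]$ depend only on $F_\sigma$ and $F_\epsilon$. They satisfy
$$V_*\preceq A+\tau B\preceq\nu(w)\quad\text{for every }w.$$
If $\sigma$ is not constant, then $v_1<\tau$ for every non-Gaussian error law. A single estimator attains $V_*$ under fourth moment conditions. The matching lower bound assumes in addition that $F_X$ has no atoms and that the characteristic function of $\epsilon$ has no zeros.

Section 2 explains the idea. Section 3 reviews related work and states the results. Section 4 evaluates them in an example, and Section 5 discusses their limits. Proofs are in Appendix A.

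## 2 Misspecified Models and Symmetries of the Residuals

Consider brightness measurements of a star, a few of which are very precise. Inverse variance weighting pulls the linear fit toward these points and so magnifies the effect of $g$. The weights $w_{min}$ compromise between this effect and the measurement noise.

The compromise can be avoided by first subtracting a nonparametric fit $\hat f$, computed from separate data. The residuals are
$$r=y-\hat f(x)=u(x)+z,\qquad u=f-\hat f,\qquad z=\sigma\epsilon.$$
Weighting only these residuals by $\sigma^{-2}$ leads to the covariance $A+\tau B$.

For non-Gaussian errors we would like to use nonlinear functions of $r$ as well. Their expectations generally depend on $u$. Since $f$ is arbitrary, $u$ may tend to zero very slowly, and the resulting bias may dominate $n^{-1/2}$.

Two symmetries hold exactly, whatever $u$ is. First, exchanging $x_1$ and $x_2$ while keeping the noise fixed leaves $r_1+r_2$ unchanged. Second, given $\sigma_1,\sigma_2,\sigma_3$, the forms
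$$L(r)=\sigma_2r_1+\sigma_3r_2+\sigma_1r_3,\qquad L'(r)=\sigma_3r_1+\sigma_1r_2+\sigma_2r_3$$
have the same distribution. Indeed, each attaches the coefficients $\sigma_1,\sigma_2,\sigma_3$ to three independent copies of $u(x)$. Each also attaches $\sigma_1\sigma_2,\sigma_2\sigma_3,\sigma_1\sigma_3$ to three independent copies of $\epsilon$. These symmetries give nonlinear statistics with mean exactly zero, which can serve as control variates.

## 3 Asymptotic Theory

### 3.1 Problem Setup and Related Literature

Write $P=(F_X,F_\sigma,F_\epsilon,f)$ and $\varphi(s)=Ee^{\mathrm is\epsilon}$.

**Assumptions 1 (Moment Conditions).** The model of Section 1 holds, with $E[xx^T]$ positive definite and $\sigma$ bounded away from zero. The variables $|x|$, $f(x)$, $\sigma$ and $\epsilon$ have finite fourth moments. The law of $\epsilon$ is not supported on two points.

Apart from the last sentence, these conditions follow from those of [9]. Two-point laws are covered by Theorem 3.3.

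The closest earlier work is [9]. Later improvements of WLS [3, 5, 14] allow a misspecified variance function but assume a correctly specified conditional mean. With a correct parametric mean and independent errors, non-Gaussianity can be exploited by adaptive estimation [2] or by a growing list of moment conditions [10]. See [20] for a recent use of skewness.

Subtracting $\hat f$ before weighting is the augmentation device of Robins, Rotnitzky and Zhao [13], combined with sample splitting [4]. It is known that a merely consistent fit suffices in randomized experiments [18]. We therefore regard $A+\tau B$ as the benchmark available from existing methods.

Information bounds can be unattainable when nuisance functions are rough [11, 12]. Our lower bound borrows from those papers the use of a randomly generated nuisance function. Young and Shah [19] study a related notion of robust efficiency in conditional mean models. Projection away from unbiased estimators of zero is classical in the theory of locally best unbiased estimation [1, 8]. Iterating dilation equations for characteristic functions is also classical [7].

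Our contribution is the bound (1.2), its attainment without any convergence rate for $\hat f$, and the proof that the identities below leave no further gain.

### 3.2 Control Variates

Fix $\hat f\in L^4(F_X)$. Let $h$ range over the functions $\cos\langle t,\cdot\rangle$ and $\sin\langle t,\cdot\rangle$, where $t$ is a rational vector. A *kernel* is one of the following countably many functions of $(O_1,O_2,O_3)$:
$$(x_{1l}-x_{2l})\,h(\sigma_1,\sigma_2,r_1+r_2),\qquad 1\le l\le p, \tag{S}$$
$$h(\sigma_1,\sigma_2,\sigma_3,L(r))-h(\sigma_1,\sigma_2,\sigma_3,L'(r)), \tag{C}$$
$$\operatorname{sgn}(\sigma_1-\sigma_2)(r_1-r_2), \tag{M1}$$
$$\operatorname{sgn}(\sigma_1-\sigma_2)(r_1^2-\sigma_1^2-r_2^2+\sigma_2^2). \tag{M2}$$
Every kernel has mean zero. For (S) and (C) this follows from Section 2. For the other two it follows from $E[r\mid\sigma]=Eu$ and $E[r^2-\sigma^2\mid\sigma]=Eu^2$.

The *projection* of a kernel $K$ is $\bar K(o)=\sum_{i=1}^3E[K\mid O_i=o]$. When $u=0$, the projection of (S) is $x_l-\mu_l$ times
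$$E[h(\sigma,\sigma',z+z')-h(\sigma',\sigma,z+z')\mid z,\sigma], \tag{3.1}$$
where $(z',\sigma')$ is an independent copy of $(z,\sigma)$. The other projections are then functions of $(z,\sigma)$ alone.

In $L^2(z,\sigma)$, let $\mathcal N_1$ be the closed span of the functions (3.1). Let $\mathcal N_0$ be the closed span of the projections of (C), (M1) and (M2) at $u=0$. With $\Pi_j$ the orthogonal projection onto $\mathcal N_j$, define
$$\psi=\tau z/\sigma^2,\qquad \psi_j=\psi-\Pi_j\psi,\qquad v_j=E\psi_j^2\qquad(j=0,1).$$
These are the constants in (1.2), and $v_j\le E\psi^2=\tau$. If
$$\Psi=xg(x)+(x-\mu)\psi_1+\mu\psi_0,$$
then $V_*=BE[\Psi\Psi^T]B$. When the first coordinate of $x$ is an intercept, $B\mu=(1,0,\dots,0)^T$, so the covariance of the slopes does not involve $v_0$.

### 3.3 Known Error Variances

Let $m=\lfloor\sqrt n\rfloor$, $J=\lceil\log n\rceil$ and $N=n-6m$. An inverse that does not exist is replaced by zero.

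1. Use $m$ observations to compute a histogram regression estimate $\hat f$. It equals the mean response in each cell, and zero in empty cells. The partitions are deterministic and nested, generate the Borel sets, and have $o(m)$ cells.

2. Fix an enumeration of the kernels that begins with (M2). Let $K$ be the vector of the first $J$ kernels, each averaged over the permutations of its three arguments. Put $\zeta=xr/\sigma^2$. Divide the next $5m$ observations into groups of five. Let $\hat\Omega$ and $\hat D$ be the averages over groups of
$$9K(O_1,O_2,O_3)K(O_1,O_4,O_5)^T\quad\text{and}\quad 3K(O_1,O_2,O_3)\zeta_1^T.$$
Set $\hat\Theta=(\hat\Omega+J^{-1}I)^{-1}\hat D$.

3. Let $\mathbb P_N$ denote the average over the remaining observations, and let $U$ be the average of $K$ over their triples of distinct indices. With $\hat B=(\mathbb P_Nxx^T)^{-1}$ and $\hat\tau=1/\mathbb P_N\sigma^{-2}$, set
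$$\hat\beta=\hat B\left[\mathbb P_Nx\hat f(x)+\hat\tau\left(\mathbb P_N\zeta-\hat\Theta^TU\right)\right]. \tag{3.2}$$

To estimate the covariance, put $\hat\xi=x(\hat f(x)-x^T\hat\beta)+\hat\tau\zeta$ and
$$\hat V=\hat B\left(\mathbb P_N\hat\xi\hat\xi^T-\hat\tau^2\hat D^T\hat\Theta\right)\hat B.$$

We measure risk over small neighborhoods, which rules out superefficiency. Let $\mathcal U_\delta(P)$ consist of the $P'$ that satisfy Assumptions 1 and
$$\left|\frac{dF_X'}{dF_X}-1\right|\le\delta,\quad \left|\frac{dF_\sigma'}{dF_\sigma}-1\right|\le\delta,\quad \|f'-f\|_{L^4(F_X)}\le\delta,\quad W_4(F_\epsilon',F_\epsilon)\le\delta.$$
Here $W_4$ is the Wasserstein distance of order four. For estimators $T_n$ of $c^T\beta$, define
$$R_c(T,P)=\lim_{M\to\infty}\lim_{\delta\to0}\limsup_{n\to\infty}\sup_{P'\in\mathcal U_\delta(P)}E_{P'}\left[n(T_n-c^T\beta(P'))^2\wedge M\right].$$

**Theorem 3.1.** *Under Assumptions 1,*
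$$\sqrt n(\hat\beta-\beta)\xrightarrow{d}N(0,V_*),\qquad \hat V\xrightarrow{P}V_*,$$
*and $R_c(c^T\hat\beta,P)\le c^TV_*c$ for every $c\in\mathbb R^p$.*

The proof is in Section A.2. With $\hat\Theta$ replaced by zero, the same expansion gives the benchmark $A+\tau B$.

### 3.4 Optimality Among All Estimators

**Assumptions 2 (Lower Bound).** $F_X$ has no atoms and $\varphi$ has no real zeros.

The condition on $\varphi$ holds for all infinitely divisible laws, including the Gaussian, Laplace, Student and centered gamma laws.

**Theorem 3.2.** *Under Assumptions 1 and 2, for every $c\in\mathbb R^p$,*
$$\inf_TR_c(T,P)=c^TV_*c,$$
*where the infimum is over all sequences of estimators. If $c^TB\mu=0$, the same value is obtained when $F_\sigma$ and $F_\epsilon$ are known and held fixed in $\mathcal U_\delta(P)$.*

The proof is in Section A.3. Thus one estimator is optimal for all contrasts at once, and knowing the error law is of no help for the slopes. If $\sigma$ is constant, then $\mathcal N_0=\mathcal N_1=\{0\}$ and ordinary least squares (OLS) is optimal. Under unrestricted misspecification, it is heteroskedasticity that makes the shape of the error law useful.

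### 3.5 Improving on Optimally Weighted Least Squares

Let $\kappa=E\epsilon^3$ and $Q=\epsilon^2-1-\kappa\epsilon$. Then $EQ^2=E\epsilon^4-1-\kappa^2$. This is positive because $\epsilon$ is not supported on two points.

**Corollary 3.1.** *Suppose Assumptions 1 hold and $\sigma$ is not constant.*

*(i) For every weight function with (1.1) finite, $\nu(w)\succeq A+\tau B\succeq V_*$. The first difference is positive definite if $A$ is.*

*(ii) If $\epsilon$ is Gaussian, then $V_*=A+\tau B$. Otherwise $v_1<\tau$.*

*(iii) We have*
$$v_1\le\left[E\sigma^{-2}+\frac{\kappa^2}{EQ^2}\left(E\sigma^{-2}-\frac{(E\sigma^{-3})^2}{E\sigma^{-4}}\right)\right]^{-1}.$$

The proof is in Section A.4. Both gains in (i) can be arbitrarily large.

- Take $\Gamma$ to be the trace, $P(\sigma=\delta)=\delta$ and $P(\sigma=1)=1-\delta$. Scale $g$ so that $\Delta=\delta$. Then
$$\operatorname{tr}\nu(w_{min})=\frac{\operatorname{tr}B}{E[(\sigma^2+\delta)^{-1}]}\ge\tfrac12\operatorname{tr}B,\qquad \operatorname{tr}(A+\tau B)\le2\delta\operatorname{tr}B.$$
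- Fix a nonconstant $\sigma$ and let $F_\epsilon$ approach a skewed two-point law in $W_4$. Then $EQ^2\to0$, so (iii) gives $v_1/\tau\to0$.

### 3.6 Unknown Error Variances

Long [9] reports that his weights appear to be suboptimal when the error bars are wrong by a common factor. He also treats groups of observations that share an unknown variance. In both settings the slopes can be estimated as precisely as with known variances.

**Theorem 3.3.** *Suppose Assumptions 1 hold, with two-point error laws now allowed.*

*(i) Suppose $\sigma_i$ is observed only up to an unknown common factor. Use the reported values in (3.2) and omit (M2). Then $\sqrt n(\hat\beta-\beta)$ is asymptotically centered normal with covariance (1.2), with $v_0$ replaced by a number in $[v_0,\tau]$.*

*(ii) Suppose $\sigma_i$ is an unknown function of an observed integer label, which takes finitely many values and is independent of $(x_i,\epsilon_i)$. Use $m$ further observations to estimate each group variance by its mean squared residual, and use these estimates in $\zeta$ and $\hat\tau$. Keep only the kernels (S), with labels in place of $\sigma_1,\sigma_2$. Then the same conclusion holds with $v_0$ replaced by $\tau$.*

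The proof is in Section A.5.

## 4 Numerical Example

We use the design of [9]. The model has an intercept and one covariate, uniform on $(0,1)$, and $f$ is the square of that covariate. The scale $\sigma$ equals $0.01$, $0.1$ and $1$ with probabilities $0.05$, $0.9$ and $0.05$. Then $\operatorname{tr}A=43/315$, $\operatorname{tr}B=16$ and $E\sigma^{-2}=590.05$. The following values are computed from the asymptotic formulas.

| Estimator | Trace of asymptotic covariance |
|---|---|
| WLS with $w=\sigma^{-2}$ | 1.991 |
| OLS | 1.081 |
| WLS with $w_{min}$ | 0.294 |
| $\hat\beta$, Gaussian errors | 0.164 |
| $\hat\beta$, centered exponential errors | at most 0.161 |

The reduction from the best weighting is at least 44% for every error law.

## 5 Discussion

### 5.1 Other Problems

We have not determined the optimal covariance when $F_X$ has atoms or $\varphi$ has zeros, although Theorem 3.1 still applies there. The symmetries rely on independence of $x$, $\sigma$ and $\epsilon$, so our results do not cover the dependent errors considered in [9]. The tuning sequences were chosen for the proofs, and we make no claim about small samples.

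### 5.2 Conclusions

The tradeoff between misspecification and measurement noise in (1.1) comes from restricting attention to WLS. Regression adjustment removes it, and for Gaussian errors nothing more can be gained. For other error laws, heteroskedasticity supplies further information. Under Assumptions 2, the four types of kernel in Section 3.2 recover all of it.

## Appendix A Technical Notes

### A.1 Two Lemmas

Write $\psi_j^{(i)}=\psi_j(z_i,\sigma_i)$ and $\rho_j(s,\sigma)=E[\psi_je^{\mathrm isz}\mid\sigma]$. By linearity we may take $h$ to be a complex exponential. For square integrable $\Phi$,
$$E[\Phi\bar K]=E\Big[K\sum_{i=1}^3\Phi(O_i)\Big]. \tag{A.1}$$

**Lemma A.1.** *For almost all $(\sigma_1,\sigma_2,\sigma_3)$ and all real $s$,*
$$\rho_1(s,\sigma_1)\varphi(\sigma_2s)=\rho_1(s,\sigma_2)\varphi(\sigma_1s), \tag{A.2}$$
$$E\Big[(e^{\mathrm isL(z)}-e^{\mathrm isL'(z)})\sum_i\psi_0^{(i)}\Bigm|\sigma_1,\sigma_2,\sigma_3\Big]=0. \tag{A.3}$$
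*Moreover $E[\psi_j\mid\sigma]=0$, $E[z\psi_1\mid\sigma]=v_1$, and $E[z^2\psi_1\mid\sigma]$ is constant.*

*Proof.* Orthogonality of $\psi_1$ to (3.1) says that
$$E\big[(\psi_1^{(1)}-\psi_1^{(2)})e^{\mathrm is(z_1+z_2)}e^{\mathrm i(t_1\sigma_1+t_2\sigma_2)}\big]=0.$$
This holds for rational frequencies, and hence for all frequencies by continuity. Uniqueness of Fourier transforms gives (A.2) almost surely for each rational $s$. Continuity extends it to all $s$. The same argument applied to (C) gives (A.3).

The kernels (C), (M1) and (M2) have conditional mean zero given the scales, so $E[\psi_0\mid\sigma]=0$. Equation (A.2) at $s=0$ shows that $E[\psi_1\mid\sigma]$ is constant, and the constant is $E\psi_1=0$. Differentiating (A.2) once and twice at zero shows that $E[z\psi_1\mid\sigma]$ and $E[z^2\psi_1\mid\sigma]$ are constant. Since $E[\tau\sigma^{-2}]=1$, the first constant is $E[\psi\psi_1]=v_1$. ∎

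**Lemma A.2.** *For every $u\in L^4(F_X)$, the projection of every kernel is orthogonal to*

*(i) all square integrable functions of $x$;*

*(ii) $Q$, except for (M2), where $E[Q\bar K]=EQ^2\,E|\sigma_1^2-\sigma_2^2|$;*

*(iii) $\psi_0$ and the coordinates of $(x-\mu)\psi_1$.*

*Proof.* The mean zero calculations of Section 3.2 remain valid for signed measures of mass one. For (i), take $b$ with mean zero and replace $F_X$ by $(1+tb)F_X$. Differentiate at $t=0$ and use (A.1). For (ii), use $(1+tQ)F_\epsilon$, which has mean zero and second moment $1+tEQ^2$. Only the integral of (M2) changes, and it becomes $tEQ^2\,E|\sigma_1^2-\sigma_2^2|$.

For (iii), let $a(x)$ be a coordinate of $x-\mu$. Apply (A.1) and condition on the scales.

*Kernel (S).* Integrate out the errors. For $\Phi=a\psi_1$, equation (A.2) leaves a multiple of
$$(x_{1l}-x_{2l})(a(x_1)+a(x_2))e^{\mathrm is(u(x_1)+u(x_2))}.$$
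This is antisymmetric in $x_1,x_2$ and so has mean zero. For $\Phi=\psi_0$ the same holds without the middle factor.

*Kernel (C).* Each term is the product of an expectation over the covariates and an expectation over the errors. For $\Phi=\psi_0$ all covariate factors agree, and (A.3) applies. For $\Phi=a\psi_1$, pair index 1 in $L$ with index 3 in $L'$. Both carry the coefficient $\sigma_2$, so their covariate factors agree. Their error factors are
$$\rho_1(\sigma_2s,\sigma_1)\varphi(\sigma_2\sigma_3s)\varphi(\sigma_1\sigma_3s),\qquad \rho_1(\sigma_2s,\sigma_3)\varphi(\sigma_1\sigma_2s)\varphi(\sigma_1\sigma_3s).$$
These agree by (A.2). The other two pairs cancel by cyclic relabeling.

*Kernels (M1) and (M2).* By Lemma A.1,
$$E[a\psi_1r\mid\sigma]=0,\qquad E[a\psi_1(r^2-\sigma^2)\mid\sigma]=2v_1E[au].$$
Neither depends on $\sigma$, which settles $\Phi=a\psi_1$. For $\Phi=\psi_0$, integrate out the covariates. This turns either kernel into a linear combination of (M1) and (M2) at $u=0$, whose projections lie in $\mathcal N_0$. ∎

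### A.2 Proof of Theorem 3.1

Let $P_n\in\mathcal U_{\delta_n}(P)$ with $\delta_n\to0$, allowing $P_n=P$. We write $E_n,f_n,g_n,\beta_n,\tau_n$ for quantities under $P_n$. The errors can be coupled so that they converge in $L^4$, and the density ratios of $(x,\sigma)$ tend uniformly to one.

**1. The preliminary fit is consistent.** This is the usual universal consistency argument [15]. Write $\hat f=\mathcal Hy$, where $\mathcal H$ is the histogram operator. For any response variable $y'$ and a new covariate $x$, Jensen's inequality in each cell gives $E_n|\mathcal Hy'(x)|^4\le E_n|y'|^4$.

Fix $\eta>0$. Choose $f^\circ$ constant on the cells of a fixed partition, and let $z^\circ$ be $z$ truncated at a fixed level and recentered. We can arrange that $\|f_n-f^\circ\|_4+\|z-z^\circ\|_4\le\eta$ for large $n$.

The response $y^\circ=f^\circ(x)+z^\circ$ is bounded. A cell of probability $\pi$ containing $k$ sample points contributes $O(\pi/(1+k))$ to the conditional mean of $|\mathcal Hy^\circ-f^\circ|^4$. Since $E[1/(1+k)]\le1/(m\pi)$ and there are $o(m)$ cells, the total tends to zero. Hence $\limsup E_n|\hat f-f_n|^4\le(2\eta)^4$.

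Thus $\|u\|_4\to0$ in probability. By conditioning on $\hat f$ and passing to subsequences, we may treat $\hat f$ as deterministic with $\|u\|_4\to0$. The entries $K_j$, $j\ge2$, are then uniformly bounded in $L^4$, while $K_1^2$ and $|\zeta|^2$ are uniformly integrable.

**2. The coefficients are accurate.** Taking projections under $P_n$, put
$$\Omega=E_n[\bar K\bar K^T],\quad D=E_n[\bar K\zeta^T],\quad \Lambda=\Omega+J^{-1}I,\quad \Theta=\Lambda^{-1}D.$$
Bessel's inequality gives $\|\Lambda^{-1/2}D\|=O(1)$, and so $\|\Theta\|^2=O(J)$.

The matrices $\hat\Omega$ and $\hat D$ are unbiased for $\Omega$ and $D$. Set aside $\hat\Omega_{11}$ and the first row of $\hat D$. By Hölder's inequality, every other entry is an average of independent variables bounded in $L^{4/3}$. For independent centered $X_i$, the von Bahr–Esseen inequality [17] gives $E|\sum X_i|^{4/3}\le2\sum E|X_i|^{4/3}$. The absolute errors of these entries therefore sum to $O_P(J^2m^{-1/4})$.

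The entries set aside have error $o_P(1)$ by uniform integrability. They vanish if $\sigma$ is constant. Otherwise Lemma A.2(ii) and Cauchy–Schwarz give
$$\gamma^T\Omega\gamma\ge\gamma_1^2\,E_nQ^2\,(E_n|\sigma_1^2-\sigma_2^2|)^2\qquad(\gamma\in\mathbb R^J).$$
The factor multiplying $\gamma_1^2$ has a positive limit, so $(\Lambda^{-1})_{11}=O(1)$.

Since $\|\Lambda^{-1}\|\le J$ and $J^3m^{-1/4}\to0$, we conclude that
$$\|\Lambda^{-1/2}(\hat\Omega-\Omega)\Lambda^{-1/2}\|+\|\Lambda^{-1/2}(\hat D-D)\|=o_P(1). \tag{A.4}$$
It follows that
$$\|\Lambda^{1/2}(\hat\Theta-\Theta)\|=o_P(1). \tag{A.5}$$

**3. Linear expansion.** The Hoeffding decomposition [6] gives $U=\mathbb P_N\bar K+R$. The two terms are uncorrelated, and $E_n|R|^2=O(J/N^2)$. Hence $NE_n[UU^T]\preceq\Lambda$ for large $n$. Since $U$ is independent of $\hat\Theta$, (A.5) gives $\sqrt N(\hat\Theta-\Theta)^TU=o_P(1)$. Also $NE_n|\Theta^TR|^2=O(J^2/N)\to0$.

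We have $\hat\tau-\tau_n=O_P(N^{-1/2})$. The factor multiplying $\hat\tau$ in (3.2) is $o_P(1)$, because $E_n\zeta=E_n[xu]/\tau_n\to0$. We may therefore replace $\hat\tau$ by $\tau_n$. Define
$$\xi=x(\hat f(x)-x^T\beta_n)+\tau_n\zeta=x\{g_n+\tau_n\sigma^{-2}z+(\tau_n\sigma^{-2}-1)u\}$$
and $\Psi_n=\xi-\tau_n\Theta^T\bar K$. Both have mean zero and bounded second moments. Since $\hat B\to B$ in probability,
$$\sqrt n(\hat\beta-\beta_n)=B\sqrt N\,\mathbb P_N\Psi_n+o_P(1). \tag{A.6}$$

**4. The risk bound.** By Lemma A.2(i), $E_n[\bar K\xi^T]=\tau_nD$. For any $c$, the vector $\gamma=\tau_n\Theta c$ therefore minimizes
$$E_n(c^T\xi-\gamma^T\bar K)^2+J^{-1}|\gamma|^2. \tag{A.7}$$

Fix a finitely supported $\gamma$. The expectation in (A.7) is a finite sum of expectations of products of two factors, evaluated on at most five observations. Each factor is a kernel or a coordinate of $\xi$, and converges in $L^2$ under the coupling. So (A.7) tends to
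$$E(c^Tx(g+\psi)-\gamma^T\bar K^0)^2,$$
where $\bar K^0$ denotes the projections under $P$ at $u=0$. By the definition of $\mathcal N_0$ and $\mathcal N_1$, the coordinates of
$$x(g+\psi)-\Psi=(x-\mu)\Pi_1\psi+\mu\Pi_0\psi \tag{A.8}$$
lie in the closed span of the $\bar K_j^0$. Taking the infimum over $\gamma$ gives
$$\limsup_nE_n(c^T\Psi_n)^2\le\limsup_n\min_\gamma\text{(A.7)}\le E(c^T\Psi)^2. \tag{A.9}$$
Apply this with $Bc$ in place of $c$ and use (A.6). The truncated risk along $P_n$ then has limit superior at most $c^TV_*c$. As the sequence $P_n$ was arbitrary, $R_c(c^T\hat\beta,P)\le c^TV_*c$.

**5. The limit law.** Now take $P_n=P$. By Lemma A.2, $\Psi$ is orthogonal to $\bar K$ and to (A.8). Hence
$$E[\Psi_n\Psi^T]=E[\xi\Psi^T]\to E[x(g+\psi)\Psi^T]=E[\Psi\Psi^T].$$
Together with (A.9), this gives $E|\Psi_n-\Psi|^2\to0$. Asymptotic normality follows from (A.6) and the central limit theorem.

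The minimum in (A.7) equals $c^T(E[\xi\xi^T]-\tau^2D^T\Theta)c$. By (A.9) it now converges to $E(c^T\Psi)^2$. Equations (A.4) and (A.5) give $\hat D^T\hat\Theta-D^T\Theta=o_P(1)$. Finally, $\mathbb P_N|\hat\xi-\xi|^2=o_P(1)$ and $|\xi|^2$ is uniformly integrable, so $\mathbb P_N\hat\xi\hat\xi^T-E[\xi\xi^T]=o_P(1)$. Thus $\hat V\to V_*$ in probability. ∎

### A.3 Proof of Theorem 3.2

Theorem 3.1 gives the upper bound. For the lower bound we may assume $c^TV_*c>0$. We show that $c^TB\Psi$ is nearly a score in a model with a small random effect. We then imitate the random effect by a rough regression function.

Write $\mathcal F\alpha(s)=\int e^{\mathrm ist}\alpha(dt)$, and let $\alpha^{[a]}$ be the image of $\alpha$ under $t\mapsto at$. Let $\mathcal M$ be the Banach convolution algebra of real signed measures with norm $\|\alpha\|=\int(1+|t|)^2|\alpha|(dt)$. Let $\mathcal A$ consist of the functions that agree, on each bounded interval, with the transform of some element of $\mathcal M$. Members of $\mathcal A$ are twice continuously differentiable. The class is closed under real linear combinations, products and dilations.

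**1. The structure of $\psi_0$ and $\psi_1$.** Put $\ell_j(s,\sigma)=\rho_j(s,\sigma)/\varphi(\sigma s)$. We claim that there are $q_0,q_1,q_2\in\mathcal A$ such that, for almost every $\sigma$,
$$\ell_1(s,\sigma)=q_1(s),\qquad \ell_0(s,\sigma)=q_0(s)+q_2(\sigma s), \tag{A.10}$$
and
$$q_j(0)=0,\quad q_j'(0)=\mathrm iv_j\quad(j=0,1),\qquad q_2(0)=q_2'(0)=q_2''(0)=0. \tag{A.11}$$

By Cauchy–Schwarz and $E\epsilon^4<\infty$, the measure $\gamma_{j,\sigma}=\psi_j(\cdot,\sigma)F_\epsilon^{[\sigma]}$ lies in $\mathcal M$ for almost every $\sigma$. Its transform is $\rho_j(\cdot,\sigma)$. The product of $1/\varphi$ with a smooth even cutoff is $C^4$ and compactly supported. Its inverse transform is real, bounded and $O(|t|^{-4})$, so it lies in $\mathcal M$. Hence $1/\varphi$ and $\ell_j(\cdot,\sigma)$ belong to $\mathcal A$.

The first identity in (A.10) is (A.2). If $\sigma$ is constant, the second holds with $q_2=0$. Otherwise, divide (A.3) by $\varphi(\sigma_1\sigma_2s)\varphi(\sigma_2\sigma_3s)\varphi(\sigma_1\sigma_3s)$ to obtain
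$$\ell_0(\sigma_2s,\sigma_1)+\ell_0(\sigma_3s,\sigma_2)+\ell_0(\sigma_1s,\sigma_3)=\ell_0(\sigma_3s,\sigma_1)+\ell_0(\sigma_1s,\sigma_2)+\ell_0(\sigma_2s,\sigma_3). \tag{A.12}$$
By Fubini's theorem we can fix nonexceptional values $\sigma_1<\sigma_2$ for which this holds for almost every $\sigma_3$. Define
$$d(s)=\ell_0(s,\sigma_2)-\ell_0(s,\sigma_1),\qquad \lambda_k=\sigma_1^k/\sigma_2^{k+1},\qquad q_2(s)=\sum_{k\ge0}d(\lambda_ks).$$

To see that $q_2\in\mathcal A$, fix $T>0$. Choose $\alpha\in\mathcal M$ with $\mathcal F\alpha=d$ on $[-T/\sigma_2,T/\sigma_2]$. Choose a real Schwartz function $\chi$ with $\mathcal F\chi=1$ on $[-T,T]$. Since $\alpha$ has mass $d(0)=0$,
$$\|\alpha^{[\lambda]}*\chi\|\le\int\|\chi(\cdot-\lambda t)-\chi\|\,|\alpha|(dt)=O(\lambda+\lambda^2).$$
Thus $\sum_k\alpha^{[\lambda_k]}*\chi$ converges in $\mathcal M$, and its transform equals $q_2$ on $[-T,T]$.

Put $q_0(s)=\ell_0(s,\sigma_1)-q_2(\sigma_1s)$, and consider the remainder
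$$e(s,\sigma)=\ell_0(s,\sigma)-q_0(s)-q_2(\sigma s).$$
Since $q_2(\sigma_2s)-q_2(\sigma_1s)=d(s)$, the remainder vanishes at $\sigma_1$ and $\sigma_2$. It also satisfies (A.12), because every function of the form $q_0(s)+q_2(\sigma s)$ does. Hence $e(\sigma_1s,\sigma_3)=e(\sigma_2s,\sigma_3)$. Iteration and continuity give $e(s,\sigma_3)=e(0,\sigma_3)=0$. This proves (A.10).

Finally, $\partial_s^k\ell_j(0,\sigma)=\mathrm i^kE[z^k\psi_j\mid\sigma]$ for $k=0,1,2$. Orthogonality of $\psi_0$ to the projections of (M1) and (M2) therefore reads
$$q_2'(0)E|\sigma-\sigma'|=0,\qquad q_2''(0)E|\sigma^2-\sigma'^2|=0.$$
So both derivatives vanish. Then $E[z\psi_0\mid\sigma]$ is constant and equals $E[\psi\psi_0]=v_0$. With Lemma A.1, this proves (A.11).

**2. A nearby random effects model.** For $\theta>0$, let $H$ be the probability density proportional to $(\sin(t/\theta)/t)^6$. It is symmetric and positive almost everywhere. Its fourth moment is $O(\theta^4)$ and its transform has compact support. By part 1 there are signed densities $\alpha_0,\alpha_1,\alpha_2\in\mathcal M$ with
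$$\mathcal F\alpha_j=q_j\mathcal FH\quad(j=0,1),\qquad \mathcal F\alpha_2=q_2\varphi\mathcal FH.$$
By (A.11), for $j=0,1$ the density $\alpha_j$ has mass zero and first moment $v_j$. The moments of $\alpha_2$ of orders 0, 1 and 2 vanish.

Let $\omega$ be the probability density proportional to the symmetrization of $H+(1+|t|)^{-2}\sum_j|\alpha_j|$. It has a finite fourth moment, and $\int\alpha_j^2/\omega<\infty$ for each $j$. For $0<\eta<1$, set
$$G=(1-\eta)H+\eta\omega,\qquad F=(1-\eta)F_\epsilon*H+\eta\omega.$$
Both have mean zero. Let $\lambda^{-2}$ be the variance of $F$. As $\eta\to0$ and then $\theta\to0$,
$$\lambda\to1,\qquad \int t^4G(t)\,dt\to0,\qquad W_4(F^{[\lambda]},F_\epsilon)\to0. \tag{A.13}$$

Take independent $x\sim F_X$, $\sigma\sim F_\sigma$, $u\sim G$ and $\epsilon'\sim F$, and let
$$y=f(x)+\lambda(u+\sigma\epsilon').$$
Put $b(x)=c^TBx\,g(x)$, $a(x)=c^TB(x-\mu)$ and $a_0=c^TB\mu$. With $S_0=\alpha_0/G$, $S_1=\alpha_1/G$ and $S_2=\alpha_2/F$, define the square integrable score
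$$S=b(x)+a(x)S_1(u)+a_0S_0(u)+a_0S_2(\epsilon').$$
Let
$$\mathcal I=E\big[E(S\mid x,\sigma,y)^2\big],\qquad \dot\beta=E[c^TBx(y-x^T\beta)S].$$
Write $W=v_1Ea^2+v_0a_0^2$, so that $c^TV_*c=c^TAc+W$. The moments of the $\alpha_j$ give
$$\dot\beta=c^TAc+\lambda W. \tag{A.14}$$

**3. The information.** Given $(x,\sigma)$, the variable $u+\sigma\epsilon'$ has density $\pi=G*F^{[\sigma]}$. Put $\alpha=a(x)\alpha_1+a_0\alpha_0$. Then
$$\mathcal I=c^TAc+E\int\dot\pi^2/\pi,\qquad \dot\pi=\alpha*F^{[\sigma]}+a_0G*\alpha_2^{[\sigma]}.$$
Taking Fourier transforms and using (A.10) shows that
$$\dot\pi=(1-\eta)(a(x)\gamma_{1,\sigma}+a_0\gamma_{0,\sigma})*H*H^{[\sigma]}+\eta\,\alpha*\omega^{[\sigma]}+\eta a_0\,\omega*\alpha_2^{[\sigma]}.$$
For these three terms we bound $\pi$ below by, respectively,
$$(1-\eta)^2F_\epsilon^{[\sigma]}*H*H^{[\sigma]},\qquad \eta\,G*\omega^{[\sigma]},\qquad \eta\,\omega*F^{[\sigma]}.$$
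Convolving a signed measure and its reference measure with the same probability law cannot increase the $L^2$ norm of their density ratio. This is the conditional Jensen inequality. Therefore
$$\Big(\int\frac{\dot\pi^2}{\pi}\Big)^{1/2}\le E[(a\psi_1+a_0\psi_0)^2\mid x,\sigma]^{1/2}+\Big(\eta\int\frac{\alpha^2}{G}\Big)^{1/2}+|a_0|\Big(\eta\int\frac{\alpha_2^2}{F}\Big)^{1/2},$$
where the conditional expectation on the right is under $P$.

The first term has mean square $W$. As $\eta\to0$, the functions $\eta\alpha_j^2/G$ and $\eta\alpha_j^2/F$ tend to zero almost everywhere and are dominated by $\alpha_j^2/\omega$. The other two terms therefore tend to zero in mean square, and
$$\limsup_{\eta\to0}\mathcal I\le c^TV_*c. \tag{A.15}$$
Also $\mathcal I>0$. This follows from Cauchy–Schwarz, because $\dot\beta>0$ and $c^TBx(y-x^T\beta)$ is a square integrable function of the observation.

**4. A parametric lower bound.** Replace $b,a,S_0,S_1,S_2$ in $S$ by bounded $L^2$ approximations. Keep the constraints $Eb=ES_0=ES_1=0$ and $E[\epsilon'^kS_2]=0$ for $k=0,1,2$. This is possible because a dense subspace meets a closed subspace of finite codimension densely. The changes in $\mathcal I$ and $\dot\beta$ can be made arbitrarily small.

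For small $|t|$, let $P_t^*$ have density
$$(1+tb(x))\,\big(1+t\{a(x)S_1(u)+a_0S_0(u)\}\big)\,(1+ta_0S_2(\epsilon'))$$
relative to the model of part 2. Under $P_t^*$, the error $\lambda\epsilon'$ has mean zero and variance one, and is independent of $(x,u,\sigma)$.

The density ratio of the observation $(x,\sigma,y)$ is a polynomial in $t$ with bounded coefficients. The observed model is therefore differentiable in quadratic mean at zero, with information $\mathcal I$. If $\beta_t=E_t[xx^T]^{-1}E_t[xy]$, then $c^T\beta_t$ has derivative $\dot\beta$ at zero.

The local asymptotic minimax theorem [16, Theorem 8.11] applies to a differentiable parameter in a model that is differentiable in quadratic mean with positive information, under any bowl-shaped loss. For every $t_0>0$ small enough and all estimators $T_n$, it gives
$$\liminf_n\sup_{|t|\le t_0}E_t[n(T_n-c^T\beta_t)^2\wedge M]\ge E[(Z^2\dot\beta^2/\mathcal I)\wedge M], \tag{A.16}$$
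where $Z$ is standard normal.

**5. Removing the random effect.** Fix $\delta>0$. By (A.13) we may take $\theta$, then $\eta$, and then $t_0$ so small that the following hold for $|t|\le t_0$:

- the three density factors lie in $[1/2,2]$;
- $|tb|\le\delta$;
- the law of $\lambda\epsilon'$ under $P_t^*$ is within $\delta$ of $F_\epsilon$ in $W_4$.

Fix $n$ and $t$. Since $F_X$ has no atoms, we can partition $\mathbb R^p$ into $k$ cells of $F_X$-probability $1/k$. Attach independent uniform variables $\upsilon_1,\dots,\upsilon_k$ to the cells. For $x$ in cell $l$, put
$$f_\upsilon(x)=f(x)+\lambda\,G_{t,x}^{-1}(\upsilon_l),$$
where $G_{t,x}^{-1}$ is the conditional quantile function of $u$ given $x$ under $P_t^*$. Let $P_\upsilon$ have regression function $f_\upsilon$, and the laws of $x$, $\sigma$ and $\lambda\epsilon'$ under $P_t^*$.

Almost surely $P_\upsilon$ satisfies Assumptions 1. By Markov's inequality, it lies outside $\mathcal U_\delta(P)$ with probability at most
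$$\varrho=2\lambda^4\delta^{-4}\int s^4G(s)\,ds.$$

The probability that two of the $n$ covariates share a cell is at most $n^2/k$. When they occupy distinct cells, their random effects are conditionally independent, as under $P_t^*$. So the mixture of the sample laws $P_\upsilon^n$ converges in total variation to the observed sample law under $P_t^*$ as $k\to\infty$.

Moreover, $E_t[xf_\upsilon(x)]$ is a sum of $k$ independent cell contributions. Its mean is $E_t[xy]$, and its total variance is at most $2\lambda^2E_t[|x|^2u^2]/k$ by Cauchy–Schwarz. Thus $\beta(P_\upsilon)\to\beta_t$ in probability. The loss is bounded and Lipschitz for fixed $n$, so letting $k\to\infty$ gives
$$\sup_{P'\in\mathcal U_\delta(P)}E_{P'}[n(T_n-c^T\beta(P'))^2\wedge M]\ge E_t[n(T_n-c^T\beta_t)^2\wedge M]-M\varrho.$$

Take the supremum over $t$ and apply (A.16). Let the approximation errors of part 4 tend to zero, then $\eta\to0$, and then $\theta\to0$. By (A.13)–(A.15), the limit inferior in $n$ of the left side is at least $E[(Z^2c^TV_*c)\wedge M]$. This holds for every $\delta$, and letting $M\to\infty$ proves the lower bound.

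The law $F_\sigma$ was never changed. If $a_0=0$, we may also take $F=F_\epsilon$ and $\lambda=1$, and omit $S_2$. Then $\dot\pi=a(x)\gamma_{1,\sigma}*H$ and $\pi\ge(1-\eta)F_\epsilon^{[\sigma]}*H$. Hence $\mathcal I\le c^TAc+W/(1-\eta)$, and the rest of the proof is unchanged. This proves the last assertion. ∎

### A.4 Proof of Corollary 3.1

(i) By Cauchy–Schwarz, the coefficients of $A$ and $B$ in (1.1) are at least $1$ and $\tau$. Equality in the first requires constant $w$, and equality in the second requires $w\propto\sigma^{-2}$. These cannot both hold. The second matrix inequality follows from $v_j\le\tau$ and $B(\operatorname{Var}(x)+\mu\mu^T)B=B$.

(ii) We have $E[\psi e^{\mathrm isz}\mid\sigma]=-\mathrm i\tau\varphi'(\sigma s)/\sigma$. For Gaussian errors this equals $\mathrm i\tau s\varphi(\sigma s)$, so $\psi$ itself satisfies (A.2) and (A.3). Also $E[z\psi\mid\sigma]=\tau$ and $E[z^2\psi\mid\sigma]=0$. Hence $\psi$ is orthogonal to $\mathcal N_0$ and $\mathcal N_1$, and $v_0=v_1=\tau$.

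Conversely, suppose $v_1=\tau$, so that $\psi_1=\psi$. For small $s\ne0$, put $k(s)=\varphi'(s)/(s\varphi(s))$. Equation (A.2) gives $k(\sigma_1s)=k(\sigma_2s)$ for some $\sigma_1<\sigma_2$. Since $k(s)\to-1$ as $s\to0$, iteration gives $k=-1$ near zero. Thus $\varphi(s)=e^{-s^2/2}$ near zero. So $\epsilon$ has all the Gaussian moments, and these determine its law.

(iii) Let $q$ be the constant $E[z^2\psi_1\mid\sigma]$. The variables $\epsilon$ and $Q$ are orthogonal. Bessel's inequality given $\sigma$, together with Lemma A.1, yields
$$v_1\ge v_1^2E\sigma^{-2}+\frac{E(q\sigma^{-2}-\kappa v_1\sigma^{-1})^2}{EQ^2}.$$
Minimizing the right side over $q$ gives the bound. ∎

### A.5 Proof of Theorem 3.3

(i) Rescaling $\sigma$ leaves (M1) unchanged. In (S) and (C) it only replaces the rational frequencies by another countable dense set. The common factor cancels from $\hat\tau\zeta$ and $\hat\tau\hat D$. The proof of Theorem 3.1 therefore applies, with (M2) removed from the definition of $\mathcal N_0$. This can only increase $v_0$, which remains at most $\tau$. All remaining kernels are bounded in $L^4$, so no entries need to be set aside in part 2. That was the only use of $EQ^2>0$.

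(ii) The estimated group variances $\hat\sigma^2$ are consistent because $\|u\|_4\to0$. Condition on them as well as on $\hat f$. Replace $\tau_n$ by $1/E\hat\sigma^{-2}$, and put $w=\tau_n\hat\sigma^{-2}$. Then $Ew=1$, so $\xi=x\{g+wz+(w-1)u\}$ has mean zero. It tends to $x(g+\psi)$ in $L^2$.

Every function of two labels is a trigonometric polynomial with rational frequencies. Hence the closed span of the label-based functions (3.1) contains $\mathcal N_1$. The proof of Lemma A.2 for (S) remains valid when we condition on labels and replace $\psi_0$ by $\psi$. Parts 2–5 of Section A.2 now apply with $P_n=P$, $\mathcal N_0=\{0\}$, and no entries set aside. ∎
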